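# Universal Redundancy Rates Do Exist for φ-Mixing Sources on a Finite Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that the class of all stationary φ-mixing sources on a finite alphabet has a universal redundancy rate, with no assumption on the speed of mixing. One code has per symbol expected redundancy $o(\log\log n/\log n)$ on every such source, and no fixed sequence of smaller order than $\log\log n/\log n$ is a universal rate. For sources whose mixing coefficients are bounded by a nonincreasing sequence $b_g\le 1/2$ from a large enough lag $m$ on, the minimax redundancy is found up to constants depending only on the alphabet. Only the first $\log\log n$ terms of the sequence matter. For nonsummable bounds that tend to zero and satisfy a doubling condition, the exact constant is obtained as $n$ and then $m$ tend to infinity. On ten or more letters, neither the β-mixing nor the ρ-mixing sources have a universal rate.

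*Key Words and Phrases:* universal code, redundancy, φ-mixing, minimax, Lempel–Ziv code.

*AMS subject classifications.* Primary 94A29; secondary 60G10, 62C20.

## 1. Introduction

Let $\mathcal A$ be an alphabet of $q$ letters, $2\le q<\infty$. A source is a stationary process $(X_t)_{t\in\mathbb Z}$ with law $P$, and $P^n$ is the law of $X_1^n=(X_1,\dots,X_n)$. As usual, a code is identified with a sequence $s=(s_n)$ of distributions on $\mathcal A^n$, the word $x$ receiving $-\log s_n(x)$ bits. Logarithms are to base 2 unless a base is shown.

**Definition.** The **per symbol expected redundancy** of $s$ is $r_n(P,s)=n^{-1}D(P^n\|s_n)$. A positive sequence $\delta_n\to0$ is a **universal rate** for a class of sources if some code has $r_n(P,s)=O(\delta_n)$ for every $P$ in the class. The implied constant may depend on $P$.

Regular parametric classes have the rate $n^{-1}\log n$ (Rissanen, 1986), and renewal processes have the rate $n^{-1/2}$ (Csiszár and Shields, 1996). The ergodic sources have no rate (Shields, 1993), and neither do the stationary codings of iid processes (Shields and Weiss, 1995).

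Yu (1992) asked what kind of dependence is behind these negative results. She built hypercubes of continuous Markov sources of order $\log n$ whose minimax redundancy stays away from zero, and noted that each of these sources is φ-mixing. She ended by asking how much dependence, measured by mixing coefficients, such hard sources contain, and which dependent classes are appropriate for a minimax theory. We take up these questions in the finite alphabet setting of Shields.

Write $\mathcal F_t=\sigma(X_i:i\le t)$ and

$$\phi(g)=\operatorname{ess\,sup}\ d_{TV}\big(P(X_{g+1}^\infty\in\cdot\mid\mathcal F_0),\ P(X_{g+1}^\infty\in\cdot)\big).$$

Thus $g\ge0$ counts the omitted letters. The source is φ-mixing if $\phi(g)\to0$. This convergence may be arbitrarily slow, so one might expect the redundancy to decay arbitrarily slowly too. Our main result, Theorem 3, shows otherwise:

> *The sequence $\log\log n/\log n$ is a universal rate for the class of all φ-mixing sources on $\mathcal A$, and no sequence of smaller order is.*

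The reason appears in the minimax problem. Suppose that $\phi(g)\le b_g$ for all $g\ge m$, where $b_g\le1/2$ is nonincreasing and $m\ge m_0(q)$. Theorem 1 shows that for $n\ge n_0(q)$ the minimax redundancy has order

$$\min\Big\{1,\ \frac1{\log_q n}\Big(m+\sum_{0\le g\le\log_q\log_q n}b_g\Big)\Big\},$$

uniformly in $m$ and $b$. A code can learn words of length about $\log_q n$, yet the bounds $b_g$ beyond lag $\log_q\log_q n$ play no part. Theorem 2 gives the exact constant, for large $m$, when $b$ tends to zero, is not summable and satisfies a doubling condition.

The order $\log\log n/\log n$ is familiar from the analysis of particular algorithms. Plotnik, Weinberger and Ziv (1992) proved it as an upper bound for the code of Ziv and Lempel (1978) on finite-state sources. The closest work we know is that of Yang and Kieffer (1997), who found this order for the fixed-database Lempel–Ziv code on a subclass of the φ-mixing sources. Their lower bound concerns that one algorithm. Our upper bound covers every φ-mixing source, and our lower bounds apply to all codes.

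Section 2 constructs the hard sources. It follows the hypercube plan of Assouad (1983) and Yu (1992), including her use of perturbations that vanish when coordinates are integrated out. Section 3 contains the upper bound and the theorems, and Section 4 is a discussion. The longer proofs of lemmas are in the appendix.

## 2. A φ-Mixing Class and Its Hypercube Subclass

Throughout, $b=(b_g)_{g\ge0}$ is a nonincreasing sequence in $[0,1/2]$. Let $\Phi(b,m)$ be the class of sources on $\mathcal A$ with $\phi(g)\le b_g$ for all $g\ge m$. Put

$$R_n(b,m)=\inf_s\sup_{P\in\Phi(b,m)}r_n(P,s),\qquad L=\log_qn,\qquad\lambda=\log_qL,\qquad B_n=\sum_{0\le g\le\lambda}b_g .$$

The hypercube depends on integers $\kappa,d\ge1$, a number $\gamma\in(0,1/2]$, and a random variable $T$ with values in $\{1,\dots,d\}$. Write $p_j=\Pr(T=j)$ and $\pi(x)=\Pr(T>x)$. Let $\bar T$, $T^*$ and $H(T)$ be the mean, largest value and entropy of $T$. Comparison with the geometric law gives $H(T)\le\log(e\bar T)$. There are three steps.

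**1. Stars and blocks**

An *ordinary letter* is a pair consisting of a key in $\{0,1\}^\kappa$ and a bit. There is one further letter, the *star*. Each site of $\mathbb Z$ independently receives a star with probability $\nu=\gamma/d$.

If there is a star at $t$ and none in $[t-d,t-1]$, we call $[t-d,t-1]$ a *block*. Blocks are disjoint. Each block gets an independent, unobserved *type* distributed as $T$.

**2. The parity perturbation**

Write a word of $d$ ordinary letters as $(a,z)$, with keys $a\in\{0,1\}^{\kappa d}$ and bits $z\in\{0,1\}^d$. Let $\chi_j(z)\in\{0,1\}^j$ list the parities of $z$ over the $j$ residue classes of positions modulo $j$.

A vertex of the hypercube is a map $\theta:\{0,1\}^{\kappa d}\to\{0,1\}^d$. Let $\theta_j(a)$ be the first $j$ bits of $\theta(a)$, and define

$$f_j(a,z)=2^j\,\mathbf 1\{\chi_j(z)=\theta_j(a)\},\qquad f=\sum_jp_jf_j .$$

Fill the blocks independently, using the density $f_j$ relative to the uniform law for a block of type $j$. Fill the remaining unstarred sites with independent uniform ordinary letters. This defines a stationary source $W$ for each $\theta$.

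Any $j$ consecutive bits enter $j$ different parities. Hence

$$\text{the average of $f_j$ over $i$ consecutive letters is }\begin{cases}1,& i\ge j,\\ \text{at most }2^{j-i},&i<j.\end{cases}\tag{2.1}$$

**Lemma 1** The mixing coefficients of $W$ satisfy the following.

(i) $\phi(g)=0$ for $g\ge2T^*$.

(ii) If $2^{T^*+1}\le d$, then $\phi(g)\le7\gamma\,\pi(g/2)$ for all $g\ge0$.

(iii) Fix $\kappa$, $\gamma$ and $\epsilon\in(0,1)$. There are numbers $\zeta_d\to0$ such that, if $d$ is large and $2^{T^*}\le d^{1-\epsilon}$, all but a fraction $2^{-d}$ of the vertices satisfy

$$\phi(g)\le\gamma\,\pi\big((1-\epsilon)\kappa g\big)+\big(2^{-\epsilon\kappa g/2}+\zeta_d\big)\pi(g/2)\qquad\text{for all }g\ge0 .$$

**Lemma 2** If $\theta$ is uniformly distributed and $d\le n\le2^{\kappa d}$, then

$$\frac1nI(\theta;W_1^n)\ge\frac{\gamma(1-\gamma)}d\Big(1-\frac dn\Big)\big(1-n2^{-\kappa d}\big)\big(\bar T-H(T)\big).$$

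Under any prior, the average of $D(P_\theta^n\|s_n)$ is at least $I(\theta;W_1^n)$. So Lemma 2 bounds from below the redundancy of every code at its worst vertex.

**3. Passage to the alphabet $\mathcal A$**

We write the letters of $W$ on the successive tiles of a random tiling of $\mathbb Z$. A periodic tiling would not be mixing, so we use a finitely dependent tiling supplied by Holroyd and Liggett (2016).

**Lemma 3** For every sufficiently large integer $J$ there is $m_J\ge8J$ with the following property. Each source $W$ with at most $q^{J-4}/(4J)$ letters can be turned into a source $X$ on $\mathcal A$ such that

(i) $\phi_X(g)\le\phi_W(g')$ for $g\ge m_J$, where $g'=\lfloor g/J\rfloor-1\ge g/(2J)$;

(ii) $W_1^{n'}$ is a function of $X_1^n$, where $n'=\lfloor n/J\rfloor-1$, and this function does not depend on the law of $W$.

By (ii) and data processing, every $s_n$ induces a distribution $s'$, not depending on the source, with

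$$D(P_X^n\|s_n)\ge D(P_W^{n'}\|s').\tag{2.2}$$

## 3. Upper and Lower Bounds on Redundancy

The upper bound rests on one observation. Given any past, the stationary law has a fixed positive chance of being a good description of the whole future after a short gap. If it fails, we record where it failed and start again. Restarting in this way is modelled on codes for piecewise memoryless sources (Willems, 1996) and on the stopping time proof of the John–Nirenberg inequality.

Fix an integer $m\ge 0$ and a number $K>1$, and put

$$\xi=\phi(m)+1/K,\qquad c_0=\log K+(m+1)\log q .$$

Assume $\xi<1$. Define a distribution $P^\circ_j$ on $\mathcal A^j$ as follows. If $j\le m+1$ it is uniform. Otherwise the first $m$ letters and the last letter are uniform, and independently the remaining letters have law $P^{j-m-1}$. We drop the subscript when the length is clear.

**Lemma 4** For each $t$ there is a stopping time $\sigma_t\in(t,\infty]$ such that, almost surely, $P(\sigma_t<\infty\mid\mathcal F_t)\le\xi$ and

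$$P(X_{t+1}^r\mid\mathcal F_t)\le2^{c_0}P^\circ(X_{t+1}^r)\qquad\text{for all integers } r\in(t,\sigma_t].$$

*Proof.* Let $\sigma_t$ be the first $r>t+m$ with

$$P(X_{t+m+1}^r\mid\mathcal F_t)>K\,P(X_{t+m+1}^r).$$

Freeze the past. Under the unconditional law of $X_{t+m+1}^\infty$, the ratio of these two probabilities is a nonnegative martingale of mean one. By Ville's maximal inequality it ever exceeds $K$ with probability at most $1/K$. Under the conditional law, that probability is larger by at most $\phi(m)$.

The second claim is trivial for $r\le t+m+1$. For larger $r\le\sigma_t$,

$$P(X_{t+1}^r\mid\mathcal F_t)\le P(X_{t+m+1}^{r-1}\mid\mathcal F_t)\le KP(X_{t+m+1}^{r-1})=2^{c_0}P^\circ(X_{t+1}^r).\qquad\square$$

So a word of length $k$ needs a bounded number of restarts on average, and each costs about $\log k$ bits. The next lemma refines this by choosing between restarting and lengthening the gap. Let $h$ be the entropy rate, and put

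$$I_k=I(X_{-\infty}^0;X_1^k)=H(X_1^k)-kh,\qquad S_k=1+\sum_{0\le g\le\log_qk}\phi(g).$$

**Lemma 5** For all $k\ge1$, $\ (1-\xi)I_k\le S_k\log q+4\log(S_k+2)+c_0+1$.

We turn this into a redundancy bound with a classical block code (cf. Davisson, 1973). Let $k=\lfloor L-3\lambda\rfloor$. Cut $X_1^n$ into $\lfloor n/k\rfloor$ words of length $k$ and a remainder. The code $s^*$ gives equal weight to all empirical distributions of these words, is uniform given the empirical distribution, and is uniform on the remainder.

There are at most $(n+1)^{q^k}$ empirical distributions. So $s_n^*$ is at least $(n+1)^{-q^k}q^{-k}$ times the product of the $P^k$-probabilities of the words. Since $H(X_1^n)\ge nh$ and $q^k\le n/L^3$, we get, uniformly over all sources,

$$r_n(P,s^*)\le\frac{I_k}k+\frac{q^k\log(n+1)+k\log q}n=\frac{I_k}k+O(L^{-2}).\tag{3.1}$$

**Theorem 1** There are $m_0$, $n_0$ and $C$, depending only on $q$, such that for all $m\ge m_0$, all $n\ge n_0$ and all nonincreasing $b$ in $[0,1/2]$,

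$$\frac1C\min\Big\{1,\frac{m+B_n}L\Big\}\le R_n(b,m)\le C\min\Big\{1,\frac{m+B_n}L\Big\}.$$

*Proof.* On $\Phi(b,m)$ we have $S_k\le1+m+B_n$, and $\xi\le3/4$ if $K=4$. The upper bound follows from Lemma 5, (3.1) and the trivial bound $R_n\le\log q$.

For the lower bound, fix $J$ so that Lemma 3 accepts ten letters, and let $m_0=m_J$. Take $\kappa=1$, $\gamma=1/8$ and $d=\lceil\log2n\rceil$. Whenever the resulting sources $X$ lie in $\Phi(b,m)$, Lemma 2 and (2.2) give

$$R_n(b,m)\ge c\,(\bar T-H(T))/L,\tag{3.2}$$

with $c>0$ depending only on $q$. We make two choices of $T$.

First let $T$ be the constant $\min(d,\lfloor m/(4J)\rfloor)$. For $g\ge m$ we have $g'\ge2T$, so $\phi_X(g)=0$ by Lemma 1(i). Then (3.2) is a bound of order $\min(1,m/L)$.

Next let $j_0=\lfloor\log d\rfloor$. Take $T\le j_0-1$ with $\pi(j)=b_{4J(j+1)}$ for $1\le j\le j_0-2$. For $g\ge m$, Lemma 1(ii) gives

$$\phi_X(g)\le\pi(g'/2)\le\pi(\lfloor g/(4J)\rfloor)\le b_g .$$

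Since $b$ is nonincreasing and at most $1/2$,

$$\bar T=1+\sum_{i=2}^{j_0-1}b_{4Ji}\ge\frac1{4J}\sum_{g<4Jj_0}b_g\ge\frac{B_n}{4J}.$$

If $\bar T\ge16$, then $H(T)\le\bar T/2$ and (3.2) is a bound of order $B_n/L$. Otherwise $B_n<64J\le8m$, and the first choice suffices. $\square$

**Remark.** For $m\ge m_0$, the choice $b\equiv0$ shows that the $m$-dependent sources have minimax redundancy of order $\min(1,m/\log n)$. The choice $b\equiv1/2$ shows that the single condition $\phi(m)\le1/2$ gives the order $\min(1,(m+\log\log n)/\log n)$.

With long tiles and long keys, the two bounds meet.

**Theorem 2** Suppose that $b_g\to0$ and $\sum_gb_g=\infty$. Then for every $m$,

$$\limsup_{n\to\infty}\frac{L\,R_n(b,m)}{B_n\log q}\le1,$$

and the code $s^*$, which does not depend on $b$ or $m$, achieves this bound. If also $\inf_gb_{2g}/b_g>0$, then

$$\lim_{m\to\infty}\ \liminf_{n\to\infty}\frac{L\,R_n(b,m)}{B_n\log q}=1 .$$

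*Proof.* Fix $\epsilon\in(0,1/4)$. Apply Lemma 5 with $K=1/\epsilon$ and a fixed gap $m'\ge m$ for which $b_{m'}\le\epsilon$. As $B_n\to\infty$, we get $I_k\le(1+o(1))(1-2\epsilon)^{-1}B_n\log q$, uniformly on $\Phi(b,m)$. With (3.1) this proves the first claim.

For the second, choose $J$ and $\kappa$ so large that Lemma 3 applies and

$$2^{\kappa+1}+1\le q^{J-4}/(4J),\qquad\kappa\ge(1-\epsilon)J\log q .$$

Put $\gamma=\epsilon$, $d=\lceil\kappa^{-1}\log(n/\epsilon)\rceil$ and $\alpha=(1-\epsilon)^3\log q$. Let $G$ take values in $\{1,\dots,\lfloor\lambda\rfloor\}$, with

$$\Pr(G>g)=\min\{1,(1-\epsilon)b_g/\epsilon\},\qquad1\le g<\lfloor\lambda\rfloor,$$

and let $T=\lceil\alpha G\rceil$. For large $n$ we have $2^{T^*}\le2L^{(1-\epsilon)^3}\le d^{1-\epsilon}$, so Lemma 1(iii) applies. Call a vertex *good* if it satisfies the bound there.

For all $g$ beyond a threshold independent of $n$,

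$$(1-\epsilon)\kappa g'\ge(1-\epsilon)^2(g-2J)\log q\ge\alpha g+1 .$$

Hence $\gamma\pi((1-\epsilon)\kappa g')\le\epsilon\Pr(G>g)\le(1-\epsilon)b_g$. Also $T>g'/2$ implies $G>g/(8J\alpha)$, so the doubling condition gives $\pi(g'/2)\le C_\epsilon b_g$ with $C_\epsilon$ independent of $g$ and $n$. At a good vertex, therefore,

$$\phi_X(g)\le\big[1-\epsilon+C_\epsilon(2^{-\epsilon\kappa g'/2}+\zeta_d)\big]b_g .$$

Thus there is $m(\epsilon)$ such that, for large $n$, all good vertices give sources in $\Phi(b,m(\epsilon))$.

Conditioning the uniform prior on the good vertices lowers $I(\theta;W_1^{n'})$ by at most $1+2^{-d}n'(\kappa+2)=o(n/L)$. Moreover

$$\epsilon\bar T\ge(1-o(1))(1-\epsilon)^4B_n\log q,\qquad H(T)=o(\bar T),\qquad Jd\le\frac{(1+o(1))L}{1-\epsilon}.$$

Lemma 2 and (2.2) now give $R_n(b,m)\ge(1-o(1))(1-\epsilon)^7B_n\log q/L$ for $m\ge m(\epsilon)$. $\square$

For example, if $b_g=g^{-a}$ for large $g$, with $0<a<1$, then

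$$\frac{B_n\log q}{L}\sim\frac{\log q}{1-a}\cdot\frac{(\log_q\log_qn)^{1-a}}{\log_qn}.$$

In these minimax bounds the hard source changes with $n$. To exclude a universal rate we need one source that is hard infinitely often. We obtain it by interleaving.

Let $(Y_t)$ be fair coin tosses, and put $\Gamma_t=j$ if $Y_{t-j+1}^t=10^{j-1}$. Let $W^{(1)},W^{(2)},\dots$ be sources on the same five letters, independent of each other and of $Y$. Write the letters of $W^{(j)}$ in order on the sites with $\Gamma_t=j$, placing $W_1^{(j)}$ on the first such site $t\ge1$. Let $V_t$ consist of $Y_t$ and the letter written at $t$. Then $V$ is a stationary source on ten letters.

We also recall two conditions weaker than φ-mixing (see Bradley, 2005). The coefficient $\beta(g)$ is defined like $\phi(g)$, with an expectation in place of the essential supremum. The coefficient $\rho(g)$ is the maximal correlation between $X_{-\infty}^0$ and $X_{g+1}^\infty$.

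**Lemma 6** (i) Suppose that each $W^{(j)}$ is finitely dependent, and write $\phi_j$ for its coefficients. If $\sum_j\phi_j(0)<\infty$, then $V$ is φ-mixing. The same holds with β or ρ in place of φ.

(ii) Fix $j$, let $n$ be large, and put $n''=\lfloor2^{-j-1}n\rfloor$. Every $s_n$ induces a distribution $s''$, not depending on any of the sources, with $D(P_V^n\|s_n)\ge\frac14D(P_{W^{(j)}}^{n''}\|s'')$.

**Theorem 3** Let $2\le q<\infty$.

(i) For every φ-mixing source $P$ on $\mathcal A$, $\ r_n(P,s^*)=o(\log\log n/\log n)$.

(ii) For every code $s$ and every positive sequence $\delta_n=o(\log\log n/\log n)$, there is a φ-mixing source $P$ on $\mathcal A$ with $\limsup_n r_n(P,s)/\delta_n=\infty$.

*Proof.* (i) If $\phi(g)\to0$, then $S_k=o(\log k)$. Apply Lemma 5 and (3.1).

(ii) We interleave hypercube sources and apply Lemma 3 to $V$, with $J$ as in Theorem 1. Consider a level $j$ and a large length $n_j$. By (2.2) and Lemma 6(ii), $s_{n_j}$ induces a code for $W^{(j)}$ at length $l_j=\lfloor2^{-j-1}n_j'\rfloor$. This induced code does not depend on the sources chosen at any level.

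Take $\kappa=1$, $\gamma=2^{-j}$, $d=\lceil\log2l_j\rceil$ and $T\equiv\lfloor\log d\rfloor-1$. Let $W^{(j)}$ be the vertex that is worst for the induced code. Whatever is chosen at the other levels, Lemma 2 gives

$$r_{n_j}(P,s)\ge c_j\log\log n_j/\log n_j,$$

where $c_j>0$ does not depend on $n_j$. Choose $n_j>n_{j-1}$ so large that the right side exceeds $j\delta_{n_j}$.

By Lemma 1, $W^{(j)}$ is finitely dependent and $\phi_j(0)\le7\cdot2^{-j}$. So $P$ is φ-mixing by Lemmas 6(i) and 3(i). $\square$

The optimal universal rate is also achieved by a standard algorithm.

**Corollary 1** If a source on $\mathcal A$ has $\phi(m)<1$ for some $m$, then the 1978 Lempel–Ziv code has per symbol expected redundancy $O(\log\log n/\log n)$ on it.

*Proof.* The algorithm parses $X_1^n$ into $M$ distinct phrases and possibly one incomplete phrase. There is a deterministic bound $M\le M_n=O(n/\log n)$, and the code length is at most $M\log M+O(M_n)$. The phrase ends are stopping times.

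Refine the parsing by ending a piece begun after time $t$ at $\sigma_t$, at the next phrase end, or at $n$, whichever comes first. By Lemma 4 the number $N$ of pieces satisfies $EN\le\xi EN+M_n+1$. So $EN=O(n/\log n)$.

We now argue as for Ziv's inequality. For a nonempty word $w$, let

$$\mu(w)=\sum_{w=v_1\cdots v_i}\ \prod_{l=1}^i\frac{P^\circ(v_l)}{2|v_l|(|v_l|+1)},$$

summed over all factorizations into nonempty words. The total mass of $\mu$ is $\sum_{i\ge1}2^{-i}=1$. So the product of $\mu$ over the phrases is at most $M^{-M}$. Keep only the factorization into our pieces, and use Lemma 4 and the concavity of the logarithm:

$$M\log M\le-\log P(X_1^n\mid\mathcal F_0)+(c_0+2)N+2N\log(n/N).$$

The first term on the right has mean $nh\le H(X_1^n)$. By Jensen's inequality the others have mean $O(n\log\log n/\log n)$. $\square$

Finally, φ-mixing cannot be replaced by either of the two weaker conditions.

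**Corollary 2** If $q\ge10$, neither the β-mixing nor the ρ-mixing sources on $\mathcal A$ have a universal rate.

*Proof.* Repeat the proof of Theorem 3(ii) with $V$ itself and any $\delta_n\to0$. For each $\gamma\le1/2$ and all large $n$, we need a finite family of finitely dependent sources on at most five letters. Its minimax redundancy must be at least some $c(\gamma)>0$, and its members must have $\beta(0)$, respectively $\rho(0)$, at most $3\gamma$. Let $d=\lceil\log2n\rceil$.

For β, use the hypercube with $\kappa=1$ and $T\equiv d$, and apply Lemmas 1(i) and 2. Redrawing uniformly the block of a star in $[1,d]$, if there is one, makes the past and the future independent. This changes the path with probability at most $\gamma$, so $\beta(0)\le3\gamma$.

For ρ, let $\theta$ range over the Boolean functions of $d$ bits. Use the letters $(a_t,z_t)$, where

$$z_t=a_{t-d-1}+\theta(a_{t-d}^{t-1})+e_t\pmod 2 .$$

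Here the $a_t$ are fair bits, the $e_t$ are bits of mean $(1-\gamma)/2$, and all are independent.

Condition on $a_1^\infty$, which is independent of the past. The past then affects the future only through the noiseless values of $z_1^{d+1}$. These are a triangular bijective function of $a_{-d}^0$, and so are independent fair bits. The maximal correlation of independent pairs is the supremum of their maximal correlations (the Csáki–Fischer theorem; see Bradley, 2005). Hence $\rho(0)\le\gamma$.

For $d+1<t\le n$, the word $a_{t-d}^{t-1}$ differs from all earlier such words in the sample with probability at least $1/2$. Each such $t$ contributes $1-H(e_t)>0$ to $I(\theta;z_1^n\mid a_1^n)$ when $\theta$ is uniform. This gives $c(\gamma)>0$. $\square$

## 4. Discussion

Theorem 3 does not conflict with the bounds of Yu (1992), whose sources are continuous and whose class grows with $n$. For finite alphabets, Theorem 1 says how much dependence such a growing class needs. Under the condition $\phi(m_n)\le1/2$ with $m_n\ge m_0$, the minimax redundancy tends to zero if and only if $m_n=o(\log n)$.

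The scale $\log\log n$ has the same origin in both bounds. In Lemma 5, any failure of the stationary description can be repaired by naming one position out of $k\approx\log_q n$. In the hypercube, a past that passes $j$ parity checks raises the odds of a star at the next site by a factor of about $2^j$. These odds start near $\gamma/d$, so about $\log d$ checks can be used before the past predicts the star.

Lemma 5 also has a meaning outside coding. For a φ-mixing source on a finite alphabet, the information between the past and the next $k$ letters is $o(\log k)$. By (3.1) and Theorem 3(ii), no fixed bound of smaller order holds for the whole class.

We have not determined the exact constant when $b$ is summable, when it does not tend to zero, or when $m$ is fixed. The lower bound of Theorem 1 is not claimed for $m<m_0$. For continuous sources the omitted letters can no longer be described at a bounded cost, and the joint effect of smoothness and mixing is not treated here.

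## Appendix

**Proof of Lemma 1:** Put $\eta=\nu2^{T^*+1}$ and $\omega=(1-\nu)2^{-\kappa-1}$. The source regenerates at each star. The word up to the next star equals $w$ with probability $\nu\omega^{|w|}F(w)$. Here $F(w)$ is $f$ of the last $d$ letters of $w$ if $|w|\ge d$, and $F(w)=1$ otherwise. Let $P_t^+$ be the law of $W_{t+1}^\infty$ given a star at $t$.

*The conditional law.* Let $u$ be the part of $W_{-\infty}^0$ after its last star. The conditional law $P_u$ of $W_1^\infty$ is proportional to

$$\sum_y\nu\omega^{|y|}F(uy)\ \delta_{y*}\otimes P^+_{|y|+1},$$

where $y$ runs over words of ordinary letters. For empty $u$ this sum is $P_0^+$. Also $F(uy)=F(y)$ unless $|y|<d\le|uy|$. Therefore

$$Z_uP_u=P_0^++\sum_{t=1}^d\mu_t,\qquad\mu_t=\sum_{|y|=t-1}\nu\omega^{t-1}\big(f(u'y)-1\big)\,\delta_{y*}\otimes P_t^+ .$$

Here $u'$ is the suffix of $u$ of length $d-t+1$, and we set $\mu_t=0$ if $u$ is too short or $t>d$. If $M_t$ is the total signed mass of $\mu_t$, then $Z_u=1+\sum_tM_t$, which is positive for almost every past.

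By (2.1), $|M_t|\le\nu\sum_{j\ge t}p_j2^{j-t+1}$. Hence

$$\sum_{t>x}|M_t|\le\eta\,\pi(x)\quad(x\ge0),\qquad Z_u\ge1-\eta .\tag{A.1}$$

Now restrict all measures to the coordinates after $g$, and write $\|\cdot\|$ for the variation norm, so that $d_{TV}$ is half of it. Then

$$Z_u(P_u-P)=(P_0^+-P)+\sum_{1\le t\le g}M_t(P_t^+-P)+\sum_{t>g}(\mu_t-M_tP).\tag{A.2}$$

*A star at $t\le g$.* We obtain $P_t^+$ by adding a star at $t$ to the stationary configuration. Given the stars and types, this affects the law after $g$ only if it destroys a block that contains $t$ and extends beyond $g$.

Suppose that this block has type $j$ and has $i$ sites at or before $g$. Then $i>g-t$. If $i\ge j$, its letters after $g$ were already uniform, by (2.1). So a change requires $g-t<i<j$, an event of probability at most $\nu T^*\pi(g-t)$. Thus

$$\|P_t^+-P\|\le\eta\,\pi(g-t),\qquad0\le t\le g .\tag{A.3}$$

Split the middle sum of (A.2) at $t=g/2$. By (A.1) and (A.3), its norm is at most $2\eta^2\pi(g/2)$.

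*A star at $t>g$.* Define

$$\Delta_j(g)=\frac1{2d}\sum_{g<t\le d}\ \max_{u'}E_v\big|E_yf_j(u'yv)-1\big|,$$

where $|u'|=d-t+1$, and $y,v$ are uniform words of lengths $g$ and $t-1-g$. Then $\sum_{t>g}\|\mu_t\|\le2\gamma\sum_jp_j\Delta_j(g)$.

By (2.1), $\Delta_j(g)=0$ for $j\le g$. Also by (2.1), the $t$th summand is at most

$$2+2^{j-t+1}\mathbf 1\{t\le j\},\tag{A.4}$$

so that $\gamma\Delta_j(g)\le\gamma+\eta/2$. Collecting the terms of (A.2),

$$Z_u\,d_{TV}(P_u,P)\le\gamma\sum_{j>g}p_j\Delta_j(g)+(\eta+\eta^2)\,\pi(g/2).\tag{A.5}$$

(i) If $g\ge2T^*$, the right side of (A.5) is zero.

(ii) Here $\eta\le\gamma\le1/2$. So $Z_u\ge1/2$, and the right side of (A.5) is at most $3.5\gamma\,\pi(g/2)$.

(iii) Here $\eta\le d^{-\epsilon}$. For large $d$, (A.5), (A.1) and part (ii) give

$$\phi(g)\le\gamma\sum_{j>g}p_j\Delta_j(g)+6\eta\,\pi(g/2).\tag{A.6}$$

For $j>(1-\epsilon)\kappa g$ we use $\gamma\Delta_j(g)\le\gamma+\eta/2$. It remains to treat $g<j\le\min\{T^*,(1-\epsilon)\kappa g\}$.

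By (A.4), the terms with $t\le\sqrt d+1$ contribute $O(d^{-1/2}+\eta)$ to $\gamma\Delta_j(g)$. For larger $t$, the word $yv$ has at least $j$ letters, so its bits make $\chi_j$ uniform. Write $a_y$ for the keys of $y$, and similarly for $u'$ and $v$. Moving the average over the bits of $y$ outside the absolute value gives

$$E_v|E_yf_j(u'yv)-1|\le\Psi:=E_{a_v}\sum_{x\in\{0,1\}^j}\Big|\Pr_{a_y}\{\theta_j(a_{u'}a_ya_v)=x\}-2^{-j}\Big| .$$

Let $\theta$ be uniform. Each inner probability is an average of $2^{\kappa g}$ independent indicators of mean $2^{-j}$. Hence $E_\theta\Psi\le2^{(j-\kappa g)/2}\le2^{-\epsilon\kappa g/2}$.

The variable $\Psi$ depends on $N=2^{\kappa(t-1)}\ge2^{\sqrt d}$ independent values of $\theta$, and changing one of them changes $\Psi$ by at most $2/N$. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr(\Psi>E_\theta\Psi+1/d)\le\exp\{-2^{\sqrt d}/(2d^2)\}.$$

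There are at most $d^32^{\kappa d}$ choices of $(j,g,t,a_{u'})$. So for large $d$, outside a set of vertices of probability $2^{-d}$, all the remaining pairs $(j,g)$ satisfy

$$\gamma\Delta_j(g)\le2^{-\epsilon\kappa g/2}+O(d^{-1/2}+d^{-\epsilon}).$$

Substitution in (A.6) proves (iii). $\square$

**Proof of Lemma 2:** Let $\mathcal S$ record the stars and keys in $W_1^n$. It is independent of $\theta$. Consider the blocks whose stars lie in $[d+1,n]$. Their expected number is $(n-d)\nu(1-\nu)^d\ge(n-d)\nu(1-\gamma)$.

Call such a block *fresh* if its key word differs from those of all earlier such blocks. Given the stars, each is fresh with probability at least $1-n2^{-\kappa d}$.

Given $\mathcal S$, the pairs $(\theta(a),z)$ belonging to the fresh blocks are independent, and each $z$ is marginally uniform. So each fresh block contributes $E\log f(a,z)$ to the information about $\theta$. On a block of type $j$ we have $f(a,z)\ge p_j2^j$, so this contribution is at least $\bar T-H(T)$. Finally, $I(\theta;W_1^n)$ is at least the conditional information, given $\mathcal S$, between $\theta$ and the bits of the fresh blocks. $\square$

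**Proof of Lemma 3:** A shift of finite type is *non-lattice* if the possible recurrence times of one of its allowed defining patterns have greatest common divisor 1. Holroyd and Liggett (2016, Corollary 6) prove that every such shift on $\mathbb Z$ carries a stationary $k$-dependent process, for some $k$.

Apply this to the binary sequences in which successive ones are $J-1$ or $J$ apart. This shift is defined by windows of length $J$, and the pattern $10^{J-1}$ can recur after $J$ or $2J-1$ steps. The ones mark the first sites of the tiles. Take the tiling independent of $W$, and number the tiles so that tile 0 contains site 0.

Name two letters of $\mathcal A$ as 0 and 1, and let $r=\lceil\log_q2J\rceil$. Following Gilbert (1960), consider the words $0^r1w1$ of length $J-1$ in which $w$ does not contain $0^r$. Their number is at least $q^{J-3-r}(1-Jq^{-r})\ge q^{J-4}/(4J)$. Assign one to each letter of $W$. Write the word of $W_i$ on tile $i$, followed by a 1 if the tile is long. The resulting process $X$ is stationary, because $W$ is stationary and independent of the tiling.

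The word $0^r$ occurs exactly at the beginnings of tiles, and tiles $1,\dots,n'$ lie in $[1,n]$. This proves (ii).

For (i), note that $X_{-\infty}^0$ is determined by the tiling up to site 0 and by $W_{-\infty}^0$. The future $X_{g+1}^\infty$ is determined by the tiling from site $g+2-J$ on and by $(W_{N+i})_{i\ge0}$. Here $N\ge\lfloor g/J\rfloor$ is the number of the tile containing $g+1$.

Given the whole tiling and $W_{-\infty}^0$, the law of $(W_{N+i})_{i\ge0}$ is within $\phi_W(g')$ of the stationary law. Replace it by an independent stationary sequence. The resulting future has the law of $X_{g+1}^\infty$, and it is independent of the past once $g\ge k+J$. Take $m_J=\max(8J,k+J)$. $\square$

**Proof of Lemma 5:** Let $U_g$ be uniform on $\mathcal A^g$. Put $Q_0=1$ and, for $1\le j\le k$,

$$Q_j=\frac12\sum_{g=0}^j\frac{U_g\otimes P^{j-g}}{(g+1)(g+2)}+\frac1{2k}\sum_{r=1}^jP_r^\circ\otimes Q_{j-r}.$$

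Each $Q_j$ is strictly positive on $\mathcal A^j$ and has mass at most one. Define $D_{t,0}=0$ and

$$D_{t,j}=\log^+\frac{P(X_{t+1}^{t+j}\mid\mathcal F_t)}{Q_j(X_{t+1}^{t+j})},\qquad M=\max_{j\le k}\operatorname{ess\,sup}E(D_{0,j}\mid\mathcal F_0)<\infty .$$

Since $D(P^k\|Q_k)\ge0$, we have $I_k\le M$.

Fix $j\ge1$. Let $\tau$ be the least $g\in[0,j]$ with

$$P(X_{g+1}^j\mid\mathcal F_0)\le(g+2)^2P(X_{g+1}^j).$$

The value $g=j$ always qualifies. Markov's inequality under the unconditional law gives $P(\tau>g\mid\mathcal F_0)\le\phi(g)+(g+2)^{-2}$. Put $\ell=\lfloor\log_qk\rfloor$ and $\tau'=\min(\tau,\ell+1)$. Then $E(\tau'\mid\mathcal F_0)\le S_k$.

If $\tau\le\ell$, the term $g=\tau$ of $Q_j$ gives

$$D_{0,j}\le1+\tau\log q+4\log(\tau+2).$$

If $\tau>\ell$, use the term $r=\sigma:=\min(\sigma_0,j)$. By Lemma 4,

$$D_{0,j}\le1+\log k+c_0+D_{\sigma,j-\sigma},$$

and in this case $\log k\le\tau'\log q$. So in both cases

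$$D_{0,j}\le1+c_0+\tau'\log q+4\log(\tau'+2)+D_{\sigma,j-\sigma}.$$

The last term vanishes unless $\sigma_0<j$. Conditioning on $\mathcal F_\sigma$ and using stationarity, its mean given $\mathcal F_0$ is at most $\xi M$. Jensen's inequality now gives

$$M\le1+c_0+S_k\log q+4\log(S_k+2)+\xi M.\qquad\square$$

**Proof of Lemma 6:** Let $N_j(g)$ count the occurrences of $10^{j-1}$ in $Y_1^g$. At least $N_j(g)$ letters of $W^{(j)}$ are written on $[1,g]$, and $N_j(g)/g\to2^{-j}$ almost surely.

(i) Condition on $Y$ and on the pasts of all the $W^{(j)}$. The letter sequences written after time $g$ are jointly within $\sum_j\phi_j(N_j(g))$ of independent stationary sequences. Substitute such sequences, and replace $Y_{-\infty}^0$ by all ones. The latter change has no effect after time $g$ unless $Y_1^g=0^g$. What results has a law that does not depend on the past. Hence

$$\phi_V(g)\le2\Big(2^{-g}+\sum_jE\phi_j(N_j(g))\Big),$$

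which tends to zero by dominated convergence. Averaging over the past gives the same bound for β.

For ρ, let $F$ and $F'$ be functions of $V_{-\infty}^0$ and $V_{g+1}^\infty$, with mean zero and variance one. By the Csáki–Fischer theorem,

$$|\operatorname{Cov}(F,F'\mid Y)|\le\sup_j\rho_j(N_j(g))\ E(F^2\mid Y)^{1/2}E(F'^2\mid Y)^{1/2}.$$

The variable $E(F^2\mid Y)$ depends only on $Y_{-\infty}^0$, and so is independent of the $N_j(g)$. By Cauchy–Schwarz, the mean of the right side is at most $\{E\sup_j\rho_j(N_j(g))^2\}^{1/2}$, which tends to zero.

Also $E(F\mid Y)$ and $E(F'\mid Y)$ are functions of $\Gamma_{-\infty}^0$ and $\Gamma_{g+1}^\infty$. The chain $\Gamma$ has $\phi(g)\le2^{-g}$, so their covariance is at most $2^{1-g/2}$ in absolute value, by the standard inequality $\rho\le2\phi^{1/2}$. Adding the two parts gives $\rho_V(g)\to0$.

(ii) The event $A=\{Y_1=1,\ N_j(n)\ge n''\}$ is determined by $V_1^n$ and is independent of $W^{(j)}$. Its probability is at least $1/4$ for large $n$. On $A$ we can read $\Gamma_1^n$ from $V_1^n$, and hence the first $n''$ letters of $W^{(j)}$.

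If $s_n(A)=0$, the divergence is infinite and there is nothing to prove. Otherwise let $s''$ be the image of $s_n(\cdot\mid A)$ under this reading. The chain rule and data processing give the claim. $\square$
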